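\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\Hs}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\assume}[2]{\medskip\noindent\textbf{Assumption (#1).} \textit{#2}\par}
\allowdisplaybreaks

\begin{document}

\title{Sweeping Processes with Velocity Constraints and Nonmonotone Local Friction: Solution Existence without Smallness Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
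\maketitle

\begin{abstract}
We study sweeping processes with velocity constraints in a Hilbert space when the positive semidefinite operator acting on the velocity is replaced by a nonmonotone pointwise law. The law is either scalar, or a positive coefficient times the subdifferential of a gauge. It is only assumed to be measurable, with linear growth and a sign condition. The state operator is symmetric and coercive, and both the law and the moving constraint act through a compact operator of trace type. We prove that a solution exists for every $W^{1,2}$ load and every compatible initial value. No viscosity and no smallness condition are needed. The theorem covers quasistatic elasticity with bilateral contact and a velocity-weakening friction bound on Lipschitz domains, and the backward heat equation under a speed limit. For scalar laws coupled with the Laplacian, we select solutions whose velocities are order preserving and Lipschitz in $L^1$ with respect to the initial force and the loading rate. An example shows that the compatibility condition cannot be dropped and that solutions may have to anticipate the load.
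\end{abstract}

\noindent\textbf{AMS classification:} 49J40 $\cdot$ 47J22 $\cdot$ 34G25 $\cdot$ 35M86 $\cdot$ 74M10

\section{Introduction}\label{sec_intro}

In a sweeping process with velocity constraint, a moving set restricts the derivative of the unknown function. These models go back to Siddiqi and Manchanda~\cite{SM} and are closely related to the evolution variational inequalities of quasistatic mechanics~\cite{DL}. In the form introduced by Adly, Haddad and Thibault~\cite{AHT}, one looks for a function $u$ with values in a Hilbert space $\Hs$ such that
\begin{equation}\label{classical}
A_1\dot u(t)+A_0u(t)-f(t)\in-\mathcal N_{C(t)}(\dot u(t))\quad\text{a.e. }t\in[0,T],\qquad u(0)=u_0,
\end{equation}
where $A_0,A_1$ are symmetric positive semidefinite operators and the sets $C(t)$ are closed and convex. Existence theorems were given in~\cite{AHT,AL}. Thieu~\cite{Thieu} investigated the solution set and proved that the solution is a Lipschitz function of $u_0$ when $A_0$ or $A_1$ is coercive. These results, like the classical theory of doubly nonlinear equations~\cite{AltL,CV}, rest on the monotonicity of the operator acting on the velocity. The nonconvex results in~\cite{Bounkhel,ATY} concern the case $A_0=0$ and finite unions of disjoint convex sets.

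We ask what remains true in infinite dimensions when $A_1$ is not monotone. The basic example is dry friction whose coefficient decreases with the slip rate. We consider the problem
\begin{equation}\label{main}
\left\{\begin{array}{l}
f(t)\in\mathcal A_1(\dot u(t))+A_0u(t)+\mathcal N_{C(t)}(\dot u(t))\quad\text{a.e. }t\in[0,T],\\
u(0)=u_0,
\end{array}\right.\tag{P}
\end{equation}
where, formally, $\mathcal A_1(v)=\gamma^*\big[\mu(\cdot,\rho(\gamma v))\,\partial\rho(\gamma v)\big]$. Here $\gamma$ is a trace or embedding operator, $\rho$ is a gauge or the identity of $\R$, and the coefficient $\mu$ need be neither monotone nor continuous. The set $C(t)$ is given by moving bounds on $\rho(\gamma v)$. Where $\mu$ decreases, the equation is of backward parabolic type. Moreover, it contains no derivative of $\dot u$, so there is no evident reason why a weak limit of approximate velocities should obey the nonmonotone law.

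Nonmonotone laws are the subject of the theory of hemivariational inequalities~\cite{MOS}. When such a law depends on the velocity, the quasistatic existence theorems known to us require a coercive viscosity operator and a \emph{smallness condition}, which says that the viscosity dominates the decrease of the law. The total operator acting on the velocity is then monotone again; see~\cite{MOS} and compare~\cite{VZ}. Other results obtain compactness by letting the law depend on the displacement~\cite{MZ}, or by keeping both inertia and viscosity~\cite{Ionescu,KS}.

Our main result, Theorem~\ref{thm_existence}, needs none of these. It states that~\eqref{main} has a solution on the whole interval if $A_0$ is symmetric and coercive, $f\in W^{1,2}([0,T],\Hs)$, the bounds are Lipschitz in time, $\mu$ satisfies growth and sign conditions, $\gamma$ is compact and compatible with truncations, and the initial value satisfies the finite energy condition of the monotone theory. To our knowledge, this is the first existence theorem for quasistatic elasticity with a general nonmonotone slip-rate dependent friction bound. It also shows that, under bounded pointwise constraints, $A_1$ in~\eqref{classical} can be a multiplication operator of arbitrary sign. For scalar laws and the Laplacian, Theorem~\ref{thm_selection} provides a counterpart of the sensitivity theorems of~\cite{Thieu}, although solutions need not be unique. We do not treat an additional nonlocal viscosity operator, so our theorem does not contain those of~\cite{AHT,AL}.

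The proof adds a small \emph{negative} mass at the points where the law acts, and prescribes the velocity there at the final time. This is an elliptic regularization in the sense of Lions~\cite{Lions}. It gives a bound on the velocity that does not involve the slope of $\mu$. Oscillations in time are then controlled by a family of entropies, following the method of Tartar~\cite{Tartar}, which was applied to forward-backward equations by Plotnikov~\cite{Plotnikov}. The closest earlier work we know is that of Kuznetsov~\cite{Kuznetsov}. He obtained $L^1$-stable entropy solutions of scalar equations such as $\partial_ta(v)=\Delta v$, with a smooth nonmonotone $a$, as limits of elliptic problems, the values of $v$ at both ends of the time interval being imposed in a relaxed sense. Note also that the scalar equation $a(\partial_tu)=\Delta u$ is degenerate elliptic in the sense of~\cite{CIL}. Both points of view rely on the maximum principle. Our existence proof does not, so it applies to systems, and the initial condition is attained exactly.

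Section~\ref{sec_prelim} contains the assumptions and two known tools. The regularized problem is solved in Section~\ref{sec_reg}, and the existence theorem is proved in Section~\ref{sec_existence}. Applications are given in Section~\ref{sec_appl}. Section~\ref{sec_sens} deals with the dependence on the data. In Section~\ref{sec_sharp} we examine the compatibility condition and pose two questions. Section~\ref{sec_concl} concludes the paper.

\section{Preliminaries}\label{sec_prelim}

Let $\Hs$ be a separable real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The symbols $\mathcal N_C$ and $\partial$ denote the normal cone and the subdifferential of convex analysis. Let $S$ be a Borel subset of a Euclidean space, equipped with a finite Borel measure. We put
$$Y=L^2(S,\R^d),\qquad Q=(0,T)\times S,\qquad \V=L^2([0,T],\Hs),$$
and write $(\cdot,\cdot)$ for the scalar products of $Y$ and $L^2(S)$. Let $\gamma:\Hs\to Y$ be a bounded linear operator. The function $\rho:\R^d\to\R$ is of one of two types.
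\begin{itemize}
\item[(S)] \emph{The scalar case:} $d=1$ and $\rho(y)=y$. We put $\I=\R$.
\item[(G)] \emph{The gauge case:} $\rho$ is convex, positively homogeneous, and positive outside the origin. We put $\I=[0,\infty)$.
\end{itemize}
In both cases the subgradients of $\rho$ are bounded, and
\begin{equation}\label{euler}
p\cdot y=\rho(y),\qquad p\cdot\dot y=\frac{d}{dt}\rho(y)\qquad\forall p\in\partial\rho(y),
\end{equation}
the second identity being valid almost everywhere along any absolutely continuous curve.

Let $\mu:S\times\I\to\R$ be a Borel function, and let $j(x,r)=\int_0^r\mu(x,s)\,ds$. For a nondegenerate interval $J\subset\I$, put
$$M(x,J)=\Big[\operatorname*{ess\,inf}_{s\in J}\mu(x,s),\ \operatorname*{ess\,sup}_{s\in J}\mu(x,s)\Big].$$
As usual for discontinuous laws~\cite{Chang}, we fill in the gaps of $\mu$ by setting
$$\hat\mu(x,r)=\bigcap_{\delta>0}M\big(x,(r-\delta,r+\delta)\cap\I\big).$$
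If $\mu(x,\cdot)$ is continuous at $r$, then $\hat\mu(x,r)=\{\mu(x,r)\}$.

\begin{definition}
For $v\in\Hs$, the set $\mathcal A_1(v)$ consists of the vectors $\gamma^*\xi$, where $\xi\in Y$ and
$$\xi(x)\in\hat\mu\big(x,\rho(\gamma v(x))\big)\,\partial\rho(\gamma v(x))\quad\text{a.e. }x\in S.$$
A \emph{solution} of~\eqref{main} is an absolutely continuous function $u:[0,T]\to\Hs$ satisfying both conditions in~\eqref{main}.
\end{definition}

With each $b\in C_c^\infty(\operatorname{int}\I)$ we associate a bounded Lipschitz map $\beta_b:\R^d\to\R^d$ by
$$\beta_b(y)=b(y)\ \text{ in case (S)},\qquad \beta_b(y)=\frac{b(\rho(y))}{\rho(y)}\,y,\ \ \beta_b(0)=0\ \text{ in case (G)}.$$
From~\eqref{euler} and the product rule we get, in the same sense as there,
\begin{equation}\label{euler2}
p\cdot\beta_b(y)=b(\rho(y)),\qquad p\cdot\frac{d}{dt}\beta_b(y)=b'(\rho(y))\frac{d}{dt}\rho(y)\qquad\forall p\in\partial\rho(y).
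\end{equation}

\assume{H1}{The operator $A_0:\Hs\to\Hs$ is linear, bounded and symmetric, and $\langle A_0v,v\rangle\ge\alpha_0\|v\|^2$ for some $\alpha_0>0$ and all $v$. The load $f$ belongs to $W^{1,2}([0,T],\Hs)$.}

\assume{H2}{One has $C(t)=\{v\in\Hs\mid\rho(\gamma v)\in I(t)\text{ a.e. on }S\}$, where $I(t)=[r_-(t),r_+(t)]\cap\R$. The function $r_+$ is either identically $+\infty$, or positive and Lipschitz on $[0,T]$. The function $r_-$ is identically $-\infty$, or identically $0$, or negative and Lipschitz on $[0,T]$. In case {\rm(G)}, $r_-\equiv0$.}

\assume{H3}{There is $c>0$ such that, for all $x\in S$,
$$|\mu(x,r)|\le c(1+|r|)\quad\forall r\in\I,\qquad \mu(x,r)\,r\ge-c|r|\quad\forall r\in\textstyle\bigcup_t I(t).$$
In case {\rm(G)}, moreover, $\mu\ge0$ and $0\notin\hat\mu(x,r)$ for $r>0$.}

\assume{H4}{The operator $\gamma$ is compact. There is a linear subspace $\mathcal D\subset L^\infty(S)$, dense in $L^2(S)$, with the following property. For every $\varphi\in\mathcal D$ and $b\in C_c^\infty(\operatorname{int}\I)$ there is a constant $c_{\varphi,b}$ such that each $v\in\Hs$ admits $z\in\Hs$ with
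$$\gamma z=\varphi\,\beta_b(\gamma v),\qquad\|z\|\le c_{\varphi,b}(1+\|v\|).$$}

\assume{H5}{There are $\xi_0\in Y$ and $g\in L^1(S)$ such that $f(0)-A_0u_0=\gamma^*\xi_0$ and, for almost every $x\in S$,
\begin{equation}\label{compat}
\xi_0(x)\cdot y\le j(x,\rho(y))+g(x)\quad\text{whenever }\rho(y)\in I(0).
\end{equation}}

\begin{remark}\label{rem_H5}
Assumption (H4) holds for the usual traces and embeddings of $H^1$; see Section~\ref{sec_appl}. Inequality~\eqref{compat} says that the Fenchel conjugate of the dissipation potential, evaluated at the initial force $\xi_0$, is integrable. This is the standard hypothesis for monotone laws~\cite{AltL}. It holds for \emph{every} $\xi_0\in Y$ if $I(0)$ is bounded, or if $j(x,r)\ge c_1r^2-c_2$ on $I(0)$ with $c_1>0$. These two situations correspond to the assumptions of~\cite{AHT} and~\cite{AL}. If $\rho$ is the Euclidean norm, \eqref{compat} also holds when $|\xi_0(x)|\le\inf_r\mu(x,r)$.
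\end{remark}

We will use the following two results.

\begin{theorem}[Leray--Schauder alternative; see~\cite{GD}]\label{thm_LS}
Let $X$ be a Banach space and let $\mathcal F:X\rightrightarrows X$ have a closed graph and nonempty convex values. Suppose that $\mathcal F$ maps bounded sets into relatively compact sets, and that $\{y\mid y\in\tau\mathcal F(y)\text{ for some }\tau\in(0,1]\}$ is bounded. Then $\mathcal F$ has a fixed point.
\end{theorem}

\begin{theorem}[Young measures; see~\cite{Valadier}]\label{thm_YM}
Every bounded sequence in $L^2(Q,\R^2)$ has a subsequence $\{U_k\}$ for which there is a measurable family $\nu=\{\nu_{t,x}\}$ of probability measures on $\R^2$ with the following properties. Let $\Phi$ be a Carath\'eodory function on $Q\times\R^2$, and write $\nu[\Phi](t,x)=\int\Phi(t,x,\cdot)\,d\nu_{t,x}$.
\begin{itemize}
\item[\rm(a)] If the functions $\Phi(\cdot,U_k)$ are uniformly integrable, they converge to $\nu[\Phi]$ weakly in $L^1(Q)$.
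\item[\rm(b)] If their negative parts are uniformly integrable, then $\liminf_k\int_Q\Phi(\cdot,U_k)\ge\int_Q\nu[\Phi]$.
\end{itemize}
The family $\nu$ does not change if one adds to $U_k$ a sequence tending to zero in $L^2$.
\end{theorem}

\section{A Regularized Problem}\label{sec_reg}

In this section (H1)--(H5) are in force and $0<\eps\le1/2$. The letter $K$ denotes various constants that do not depend on $\eps$.

Choose $r_*\in(0,1]$ such that $r_+\ge r_*$, and $r_-\le-r_*$ unless $r_-\equiv0$. Fix a smooth probability density $\omega$ with support in $(0,r_*)$, and let $P_t$ be the projection of $\R$ onto $I(t)$. For $r\in\I$, define
\begin{gather*}
\mu_\eps(x,r)=\int\mu\big(x,(1-\eps)r+\eps s\big)\,\omega(s)\,ds,\qquad \pi_\eps(t,r)=\frac{r-P_tr}{\eps},\\
\theta_\eps(t,x,r)=\mu_\eps(x,P_tr)+\pi_\eps(t,r),\qquad\Theta_\eps(t,x,r)=\int_0^r\theta_\eps(t,x,s)\,ds.
\end{gather*}
Since $[0,r_*]\subset I(t)$, the average $\mu_\eps(x,P_tr)$ involves only the values of $\mu(x,\cdot)$ on $I(t)$. For the same reason,
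\begin{equation}\label{pi_sign}
\pi_\eps(t,r)\,r\ge\eps^{-1}|r-P_tr|^2.
\end{equation}

\begin{lemma}\label{lem_approx}
The following assertions hold for almost every $x\in S$.
\begin{itemize}
\item[\rm(a)] One has $|\mu_\eps(x,r)|\le c(2+|r|)$, $|\partial_r\mu_\eps(x,r)|\le K\eps^{-1}(1+|r|)$ and $\mu_\eps(x,P_tr)\,r\ge-2c|r|$. As $\eps\to0$, $\mu_\eps(x,\cdot)\to\mu(x,\cdot)$ in $L^1_{\rm loc}(\I)$. In case {\rm(G)}, $\theta_\eps\ge0$.
\item[\rm(b)] If $r:[0,T]\to\I$ is absolutely continuous, then so is $t\mapsto\Theta_\eps(t,x,r(t))$, and
$$\Big|\frac{d}{dt}\Theta_\eps(t,x,r(t))-\theta_\eps(t,x,r(t))\,\dot r(t)\Big|\le K\pi_\eps(t,r(t))\,r(t)\quad\text{a.e. }t\in[0,T].$$
\item[\rm(c)] For all $y\in\R^d$, one has $\xi_0(x)\cdot y-\Theta_\eps(0,x,\rho(y))\le K\big(1+|\xi_0(x)|^2+|g(x)|\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first two bounds and the convergence are standard properties of mollification, and the last claim follows from $\mu\ge0$. For the third bound, note that the point $(1-\eps)P_tr+\eps s$ of $I(t)$ either has the sign of $r$ or belongs to $[0,1]$, where $|\mu|\le2c$.

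(b) Let $L$ be a Lipschitz constant of the finite endpoints of $I(\cdot)$. One has $|P_{t'}s-P_ts|\le L|t'-t|$. If $P_{t'}s\ne P_ts$, both points lie between the positions of a moving endpoint at the times $t$ and $t'$. Hence (a) gives
$$|\theta_\eps(t',x,s)-\theta_\eps(t,x,s)|\le K\eps^{-1}|t'-t|.$$
The left-hand side vanishes unless $s$ lies beyond a moving endpoint of $I(t)$ or within distance $L|t'-t|$ of it. Therefore $\Theta_\eps$ is locally Lipschitz in $(t,r)$, and
$$\limsup_{t'\to t}\frac{|\Theta_\eps(t',x,r)-\Theta_\eps(t,x,r)|}{|t'-t|}\le K|\pi_\eps(t,r)|.$$
This upper limit is zero if $r_-\equiv0$ and $r\le0$. In all other cases $\pi_\eps(t,r)\ne0$ implies $|r|\ge r_*$, so that $|\pi_\eps|\le\pi_\eps r/r_*$. Since $\theta_\eps$ is continuous in $(t,r)$, the assertion follows.

(c) Write $y=re$ with $r=\rho(y)$, $\rho(e)=1$ and $|e|\le K$, and put $a=\xi_0(x)\cdot e$. By~\eqref{compat}, $j(x,s)\ge as-g(x)$ for all $s\in I(0)$. If $r\in I(0)$, then
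$$\Theta_\eps(0,x,r)=\frac1{1-\eps}\int\big[j(x,(1-\eps)r+\eps s)-j(x,\eps s)\big]\omega(s)\,ds\ge ar-|a|-2|g(x)|-4c.$$
If $r\notin I(0)$, put $\delta=|r-P_0r|$. Then $\Theta_\eps(0,x,r)\ge\Theta_\eps(0,x,P_0r)-K\delta+\delta^2$ and $ar\le aP_0r+|a|\delta$. It remains to use $(|a|+K)\delta-\delta^2\le(|a|+K)^2/4$.
\end{proof}

Consider the Hilbert space
$$W=\{v\in\V\mid\gamma v\in W^{1,2}([0,T],Y),\ (\gamma v)(T)=0\},\qquad\|v\|_W^2=\|v\|_\V^2+\|\partial_t\gamma v\|_{L^2(Q)}^2.$$
As $\gamma$ is compact, the Aubin--Lions lemma~\cite{Lions} shows that $v\mapsto\gamma v$ is compact from $W$ to $L^2(Q,\R^d)$. For $v\in W$ we write
$$y=\gamma v,\qquad r=\rho(y),\qquad u(t)=u_0+\int_0^tv(s)\,ds.$$
For almost every $x$, the curve $y(\cdot,x)$ is absolutely continuous. We call $v\in W$ an \emph{$\eps$-solution} if there is a measurable selection $p$ of $\partial\rho(y)$ such that the function
$$\xi=\theta_\eps(\cdot,\cdot,r)\,p-\eps\dot y$$
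satisfies
\begin{equation}\label{reg}
\int_0^T\langle A_0v-\dot f,z\rangle\,dt=\big(\xi_0,(\gamma z)(0)\big)+\int_Q\xi\cdot\partial_t\gamma z\qquad\forall z\in W.
\end{equation}

\begin{proposition}\label{prop_reg}
There exists an $\eps$-solution. Every $\eps$-solution satisfies
\begin{gather}
\gamma^*\xi(t)=f(t)-A_0u(t)\quad\text{a.e. }t\in[0,T],\label{balance}\\
\|v\|_\V^2+\eps\|\dot y\|_{L^2(Q)}^2+\eps^{-1}\|r-P_tr\|_{L^2(Q)}^2\le K.\label{apriori}
\end{gather}
\end{proposition}

\begin{proof}
Let $\tau\in(0,1]$, and let $v$ satisfy~\eqref{reg} with $f,\xi_0,\theta_\eps$ replaced by $\tau f,\tau\xi_0,\tau\theta_\eps$. Take $z(t)=\int_t^Th(s)\,ds$ with an arbitrary $h\in\V$. By Fubini's theorem and (H5),
$$\gamma^*\xi=\tau(f-A_0u_0)-A_0(u-u_0).$$
For $\tau=1$ this is~\eqref{balance}. Multiply the identity by $v$ and integrate. We have $\int_0^T\langle A_0(u-u_0),v\rangle\,dt\ge0$ and $-\int_Q\dot y\cdot y=\frac12\|y(0)\|_Y^2\ge0$. So~\eqref{euler} and Lemma~\ref{lem_approx}(a) yield
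\begin{equation}\label{penalty}
\tau\int_Q\pi_\eps(t,r)\,r\le K\|v\|_\V+2c\int_Q|r|\le K\|v\|_\V.
\end{equation}
Next, take $z=v$. By~\eqref{euler},
$$\int_0^T\langle A_0v,v\rangle\,dt+\eps\|\dot y\|_{L^2(Q)}^2=\tau\int_0^T\langle\dot f,v\rangle\,dt+\tau(\xi_0,y(0))+\tau\int_Q\theta_\eps(t,x,r)\,\dot r.$$
Since $r(T)=0$, Lemma~\ref{lem_approx}(b) gives
$$\int_Q\theta_\eps(t,x,r)\,\dot r\le-\int_S\Theta_\eps(0,x,r(0))+K\int_Q\pi_\eps(t,r)\,r.$$
Using Lemma~\ref{lem_approx}(c) and~\eqref{penalty}, we arrive at
\begin{equation}\label{energy}
\alpha_0\|v\|_\V^2+\eps\|\dot y\|_{L^2(Q)}^2\le K(1+\|v\|_\V),
\end{equation}
with $K$ independent of $\tau$ and $\eps$. For $\tau=1$, the estimates \eqref{energy}, \eqref{penalty} and~\eqref{pi_sign} give~\eqref{apriori}.

We turn to the existence. Put $X=L^2(Q,\R^d)$. By the Lax--Milgram theorem, for each $\zeta\in X$ there is exactly one $v=\mathcal L\zeta\in W$ satisfying~\eqref{reg} with $\xi=\zeta-\eps\,\partial_t\gamma v$. The map $\mathcal L:X\to W$ is affine and continuous. For $y\in X$, let
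$$\mathcal F(y)=\big\{\gamma\mathcal L\big(\theta_\eps(\cdot,\cdot,\rho(y))\,p\big)\mid p\text{ is a measurable selection of }\partial\rho(y)\big\}.$$
This set is nonempty and convex. As $\theta_\eps$ has linear growth, $\mathcal F$ maps bounded sets into relatively compact sets. Suppose that $y_i\to y$ in $X$ and $p_i\in\partial\rho(y_i)$. Then $\theta_\eps(\cdot,\cdot,\rho(y_i))$ converges strongly in $L^2(Q)$, and a subsequence of $\{p_i\}$ converges weakly$^*$ in $L^\infty$ to a selection of $\partial\rho(y)$. Since $\mathcal L$ is weakly continuous, the graph of $\mathcal F$ is closed. Finally, if $y\in\tau\mathcal F(y)$, then $y=\gamma v$ for some $v$ as in the first part of the proof, and~\eqref{energy} bounds $y$. Theorem~\ref{thm_LS} now provides an $\eps$-solution.
\end{proof}

\section{Solution Existence}\label{sec_existence}

\begin{theorem}\label{thm_existence}
If {\rm(H1)--(H5)} are satisfied, then~\eqref{main} has a solution $u\in W^{1,2}([0,T],\Hs)$. More precisely, if $\eps_k\to0$, $v_k$ is an $\eps_k$-solution, and $v_k\to v$ weakly in $\V$, then $u(t)=u_0+\int_0^tv(s)\,ds$ is a solution of~\eqref{main}.
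\end{theorem}

Such a sequence $\{v_k\}$ exists by Proposition~\ref{prop_reg}, and we fix one. Let $y_k,r_k,p_k,\xi_k,u_k$ be the associated functions, and put $\lambda_k=\mu_{\eps_k}(x,P_tr_k)$. The pairs $(r_k,\lambda_k)$ are bounded in $L^2(Q,\R^2)$. Passing to a subsequence, we may assume that they have a Young measure $\nu$. Then they converge weakly in $L^2$ to $(\bar r,\bar\lambda):=(\nu[r],\nu[\lambda])$.

For $b\in C_c^\infty(\operatorname{int}\I)$, consider the entropy
$$\eta_b(x,r,\lambda)=\lambda\,b(r)-\int_0^r\mu(x,s)\,b'(s)\,ds.$$
The next lemma rests on the fact that these entropies cannot oscillate in time, while $r_k$ cannot oscillate in space.

\begin{lemma}\label{lem_commute}
Let $b\in C_c^\infty(\operatorname{int}\I)$, and let $\Lambda\subset(0,T)$ be an open interval such that $\operatorname{supp}b\subset\operatorname{int}I(t)$ for all $t\in\Lambda$. Then, for every bounded Lipschitz function $G:\R\to\R$,
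\begin{equation}\label{commute}
\nu[\eta_b\,G(r)]=\nu[\eta_b]\;\nu[G(r)]\quad\text{a.e. on }\Lambda\times S.
\end{equation}
\end{lemma}

\begin{proof}
Put
$$q_k(x,r)=\int_0^r\mu_{\eps_k}(x,s)\,b'(s)\,ds,\qquad E_k=\xi_k\cdot\beta_b(y_k)-q_k(x,r_k).$$
For $t\in\Lambda$ one has $\theta_{\eps_k}(t,x,\cdot)=\mu_{\eps_k}(x,\cdot)$ on the support of $b$. Hence~\eqref{euler2} shows that, on $\Lambda\times S$,
\begin{align}
E_k&=\lambda_kb(r_k)-q_k(x,r_k)-\eps_k\dot y_k\cdot\beta_b(y_k),\label{E1}\\
\xi_k\cdot\partial_t\beta_b(y_k)&=\partial_t\big[q_k(x,r_k)\big]-\eps_k\dot y_k\cdot\partial_t\beta_b(y_k).\label{E2}
\end{align}
By~\eqref{E1}, \eqref{apriori}, Lemma~\ref{lem_approx}(a) and dominated convergence,
\begin{equation}\label{E3}
E_k-\eta_b(x,r_k,\lambda_k)\to0\quad\text{in }L^2(\Lambda\times S).
\end{equation}
In particular, $E_k\to\nu[\eta_b]$ weakly in $L^2(\Lambda\times S)$.

Fix $\varphi\in\mathcal D$, and let $z_k(t)$ be the solution of least norm of the equation $\gamma z=\varphi\beta_b(y_k(t))$. By (H4), it exists for almost every $t$, and $\|z_k(t)\|\le c_{\varphi,b}(1+\|v_k(t)\|)$. It is measurable in $t$, being the limit of $(\gamma^*\gamma+\delta)^{-1}\gamma^*[\varphi\beta_b(y_k(t))]$ as $\delta\downarrow0$. Thus $\psi z_k\in W$ for every $\psi\in C_c^\infty(\Lambda)$. Inserting this function in~\eqref{reg} and using~\eqref{E2}, we obtain
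$$\int_\Lambda\dot\psi\,(E_k,\varphi)\,dt=\int_\Lambda\psi\,\langle A_0v_k-\dot f,z_k\rangle\,dt+\eps_k\int_{\Lambda\times S}\psi\varphi\,\dot y_k\cdot\partial_t\beta_b(y_k).$$
Since $\beta_b$ is Lipschitz, \eqref{apriori} bounds the right-hand side by a constant multiple of $\|\psi\|_\infty$, uniformly in $k$. So the functions $t\mapsto(E_k(t),\varphi)$ are bounded in $BV(\Lambda)$, which is compactly embedded in $L^2(\Lambda)$. Consequently,
\begin{equation}\label{time_compact}
(E_k,\varphi)\to(\nu[\eta_b],\varphi)\quad\text{strongly in }L^2(\Lambda),\qquad\forall\varphi\in\mathcal D.
\end{equation}

Choose finite-dimensional subspaces of $\mathcal D$ that increase to a dense subspace of $L^2(S)$, and let $\Pi_N$ be the orthogonal projections onto them. Take an interval $\Lambda'\subset\Lambda$ and a Borel set $B\subset S$, and put $G_k=\mathbf 1_{\Lambda'\times B}\,G(r_k)$. For $R>0$, the set $\{\mathbf 1_BG(\rho(\gamma z))\mid\|z\|\le R\}$ is relatively compact in $L^2(S)$, so $\Pi_N$ tends to the identity uniformly on it. The set of times at which $\|v_k(t)\|>R$ has measure at most $K/R^2$, and $G$ is bounded. It follows that
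\begin{equation}\label{space_compact}
\lim_{N\to\infty}\ \sup_k\|G_k-\Pi_NG_k\|_{L^2(\Lambda\times S)}=0.
\end{equation}
Now write
$$\int_{\Lambda\times S}E_kG_k=\int_{\Lambda\times S}(\Pi_NE_k)\,G_k+\int_{\Lambda\times S}E_k\,(G_k-\Pi_NG_k).$$
For fixed $N$, the sequence $\Pi_NE_k$ converges strongly by~\eqref{time_compact}, and $G_k$ converges weakly. Letting $k\to\infty$, then $N\to\infty$, and using~\eqref{space_compact}, we get
$$\lim_{k\to\infty}\int_{\Lambda\times S}E_kG_k=\int_{\Lambda'\times B}\nu[\eta_b]\,\nu[G(r)].$$
By~\eqref{E3} and Theorem~\ref{thm_YM}(a), the same limit equals $\int_{\Lambda'\times B}\nu[\eta_bG(r)]$. As $\Lambda'$ and $B$ are arbitrary, \eqref{commute} follows.
\end{proof}

The relations~\eqref{commute} confine the oscillations of $r_k$ to intervals on which $\mu(x,\cdot)$ is constant. This is enough to identify the limit.

\begin{lemma}\label{lem_identify}
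For almost every $(t,x)\in Q$,
$$\bar r\in I(t),\qquad\bar\lambda\in\hat\mu(x,\bar r),\qquad\nu[\lambda r]=\bar\lambda\,\bar r.$$
\end{lemma}

\begin{proof}
By~\eqref{apriori}, $\nu$ is also the Young measure of $(P_tr_k,\lambda_k)$. Thus $\nu_{t,x}$ is concentrated on $I(t)\times\R$, and $\bar r\in I(t)$. Let $J$ be a bounded open interval and $\chi\in C_c(J)$. For all large $k$, the condition $\chi(P_tr_k)\ne0$ implies $\lambda_k\in M(x,J\cap I(t))$. The endpoints of the latter interval are measurable in $(t,x)$ by Fubini's theorem. Apply Theorem~\ref{thm_YM}(b) to the function
$$|\chi(r)|\operatorname{dist}\big(\lambda,M(x,J\cap I(t))\big),$$
taken to be zero when $J\cap I(t)=\emptyset$. Using countably many pairs $(J,\chi)$, we find that, for almost every $(t,x)$, the measure $\nu_{t,x}$ is concentrated on the pairs $(r,\lambda)$ with
\begin{equation}\label{support}
r\in I(t),\qquad\lambda\in M(x,J\cap I(t))\ \text{ for every bounded open interval }J\ni r.
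\end{equation}

Choose a countable family $\mathcal B\subset C_c^\infty(\operatorname{int}\I)$ such that, for each open interval $J\subset\I$, the members of $\mathcal B$ supported in $J$ are $C^1$-dense in $C_c^\infty(J)$. Choose also a countable family of bounded Lipschitz functions $G$ that separates the finite signed measures on $\R$. Apply Lemma~\ref{lem_commute} to these functions and to intervals $\Lambda$ with rational endpoints. Since the endpoints of $I(\cdot)$ are continuous, for almost every $(t,x)$ the identity~\eqref{commute} holds for all these $G$ and all $b\in\mathcal B$ supported in $\operatorname{int}I(t)$.

Fix such a point $(t,x)$, at which also~\eqref{support} holds and $\nu_{t,x}$ has finite second moments. Let $\sigma$ be the first marginal of $\nu_{t,x}$, and let $\ell(r)$ be the conditional mean of $\lambda$ given $r$. Because $\eta_b$ is affine in $\lambda$, \eqref{commute} says that $r\mapsto\eta_b(x,r,\ell(r))$ is constant $\sigma$-almost everywhere. Because the sets $M$ are intervals, $(r,\ell(r))$ satisfies~\eqref{support} for $\sigma$-almost every $r$. So there is a set $Z\subset I(t)$ with $\sigma(Z)=1$ such that $(r,\ell(r))$ satisfies~\eqref{support} for all $r\in Z$, and
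\begin{equation}\label{two_points}
\ell(s_2)b(s_2)-\ell(s_1)b(s_1)=\int_{s_1}^{s_2}\mu(x,s)\,b'(s)\,ds\qquad\forall s_1,s_2\in Z.
\end{equation}
By density, \eqref{two_points} holds for every $b\in C_c^\infty(\operatorname{int}I(t))$.

If $Z$ is a singleton, the assertions follow from~\eqref{support}. Otherwise, let $s_1<s_2$ be points of $Z$. Taking $b$ supported in $(s_1,s_2)$, we see that $\mu(x,\cdot)$ equals a constant $a$ almost everywhere on $(s_1,s_2)$. Then~\eqref{two_points} becomes
$$(\ell(s_2)-a)\,b(s_2)=(\ell(s_1)-a)\,b(s_1).$$
This gives $\ell(s_i)=a$ if $s_i\in\operatorname{int}I(t)$. If $s_i$ is an endpoint of $I(t)$, then $M(x,J\cap I(t))=\{a\}$ for small intervals $J\ni s_i$, and $\ell(s_i)=a$ by~\eqref{support}. Hence $\ell$ is constant on $Z$. Its value must be $\bar\lambda$, which proves $\nu[\lambda r]=\bar\lambda\bar r$. Moreover, $\mu(x,\cdot)=\bar\lambda$ almost everywhere on the convex hull of $Z$. This nondegenerate interval contains $\bar r$, so $\bar\lambda\in\hat\mu(x,\bar r)$.
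\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_existence}]
In case (S) one has $\gamma v=\bar r$. In case (G), the convexity of $\rho$ gives $0\le\rho(\gamma v)\le\bar r$. In both cases, $v(t)\in C(t)$ for almost every $t$ by Lemma~\ref{lem_identify}.

Let $z\in\V$ satisfy $z(t)\in C(t)$ almost everywhere. Then
$$\theta_{\eps_k}(t,x,r_k)\,p_k\cdot(\gamma z-y_k)\le\theta_{\eps_k}(t,x,r_k)\big(\rho(\gamma z)-r_k\big)\le\lambda_k\big(\rho(\gamma z)-r_k\big).$$
The first inequality is an equality in case (S), and follows from $\theta_{\eps_k}\ge0$ in case (G). The second one holds because $\rho(\gamma z)\in I(t)$. By~\eqref{balance} and~\eqref{apriori}, we deduce that
$$\int_0^T\langle f-A_0u_k,z-v_k\rangle\,dt\le\int_Q\lambda_k\big(\rho(\gamma z)-r_k\big)+O(\sqrt{\eps_k}).$$
On the left, the only term that is not weakly continuous in $v_k$ is
$$\int_0^T\langle A_0u_k,v_k\rangle\,dt=\tfrac12\langle A_0u_k(T),u_k(T)\rangle-\tfrac12\langle A_0u_0,u_0\rangle,$$
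and it is weakly lower semicontinuous. On the right, $\lambda_kr_k\ge-2c|r_k|$. So Theorem~\ref{thm_YM}(b) and Lemma~\ref{lem_identify} give $\liminf_k\int_Q\lambda_kr_k\ge\int_Q\bar\lambda\bar r$. Therefore
\begin{equation}\label{limit_VI}
\int_0^T\langle f-A_0u,z-v\rangle\,dt\le\int_Q\bar\lambda\big(\rho(\gamma z)-\bar r\big).
\end{equation}

We claim that $\bar r=\rho(\gamma v)$ in case (G) as well. Indeed, $\bar\lambda\ge0$, and~\eqref{limit_VI} with $z=v$ shows that $\bar\lambda(\bar r-\rho(\gamma v))=0$ almost everywhere. Where $\bar r>0$, we have $\bar\lambda>0$ by (H3) and Lemma~\ref{lem_identify}. Where $\bar r=0$, we have $\rho(\gamma v)=0$. This proves the claim. In particular, $\bar\lambda\in\hat\mu(x,\rho(\gamma v))$ almost everywhere in both cases.

It remains to localize~\eqref{limit_VI} in time. For each pair $s_-\le0<s_+$ of rational or infinite values, choose a countable dense subset of $\{z\in\Hs\mid s_-\le\rho(\gamma z)\le s_+\}$, and let $\mathcal Z$ be the union of these subsets. If $z\in C(t)$ and $0<\tau<1$, then $\tau z$ lies in one of the above sets that is contained in $C(t)$. Thus $\mathcal Z\cap C(t)$ is dense in $C(t)$ for every $t$. Given $z\in\mathcal Z$, apply~\eqref{limit_VI} to the function that equals $z$ on an arbitrary measurable subset of $\{t\mid z\in C(t)\}$ and equals $v$ elsewhere. We conclude that, for almost every $t$, the point $v(t)$ minimizes the continuous convex function
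$$z\mapsto\int_S\bar\lambda(t)\,\rho(\gamma z)-\langle f(t)-A_0u(t),z\rangle$$
over $C(t)$. The sum rule, the chain rule, and the formula for the subdifferential of a convex integral functional give $\xi\in Y$ such that $\xi\in\bar\lambda(t)\,\partial\rho(\gamma v(t))$ almost everywhere on $S$ and
$$f(t)-A_0u(t)-\gamma^*\xi\in\mathcal N_{C(t)}(v(t)).$$
Since $\gamma^*\xi\in\mathcal A_1(v(t))$ and $v=\dot u$, the function $u$ solves~\eqref{main}.
\end{proof}

\section{Applications}\label{sec_appl}

Let $\Omega\subset\R^n$ be a bounded connected Lipschitz domain with outer normal $\mathbf n$, and let $\Gamma_D$ be a closed subset of $\partial\Omega$ of positive surface measure.

First, consider an elastic body that is clamped on $\Gamma_D$ and in bilateral contact with a foundation on a Borel set $S\subset\partial\Omega\setminus\Gamma_D$, equipped with the surface measure. Put
$$\Hs=\{v\in H^1(\Omega,\R^n)\mid v=0\text{ on }\Gamma_D,\ v\cdot\mathbf n=0\text{ on }S\}.$$
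Denote by $e(v)$ the symmetric gradient. Let $\mathbb E$ be a bounded measurable elasticity tensor that is symmetric and uniformly positive definite on symmetric matrices. The friction bound $\mu(x,r)$ is a given function of the position and the slip rate.

\begin{corollary}\label{cor_friction}
Let $\mu:S\times[0,\infty)\to\R$ be a Borel function with $0<\mu_0\le\mu(x,r)\le c(1+r)$, and let $F\in W^{1,2}([0,T],\Hs^*)$. Suppose that $u_0\in\Hs$ is in equilibrium with $F(0)$ and a measurable friction force $\xi_0$ satisfying $|\xi_0|\le\mu_0$, that is, \eqref{elastic} below holds at $t=0$ with $\xi=\xi_0$. Then there is $u\in W^{1,2}([0,T],\Hs)$ with $u(0)=u_0$ such that, for almost every $t$,
\begin{equation}\label{elastic}
\int_\Omega\mathbb Ee(u(t)):e(z)+\int_S\xi\cdot z=F(t)(z)\qquad\forall z\in\Hs,
\end{equation}
where $\xi=\xi(t)\in L^2(S,\R^n)$ satisfies, almost everywhere on $S$,
$$|\xi|\le\max\hat\mu(x,0)\ \text{ if }\dot u=0,\qquad\xi\in\hat\mu(x,|\dot u|)\,\frac{\dot u}{|\dot u|}\ \text{ if }\dot u\ne0.$$
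If, in addition, $\mu(x,r)\ge c_1r$ for some $c_1>0$, then $\xi_0$ may be any element of $L^2(S,\R^n)$.
\end{corollary}

\begin{proof}
Take for $\gamma$ the trace on $S$, which is compact, and let $\rho=|\cdot|$ and $I(t)=[0,\infty)$. Korn's inequality gives (H1), and (H2), (H3) are clear. Let $\mathcal D$ consist of the restrictions to $S$ of smooth functions on $\R^n$. If $\varphi$ is smooth and $v\in\Hs$, then $z=\varphi\beta_b(v)$ belongs to $H^1$, with norm at most a constant times $\|v\|$. Its trace is a pointwise scalar multiple of the trace of $v$, so $z\in\Hs$. This proves (H4). Assumption (H5) follows from Remark~\ref{rem_H5}, and Theorem~\ref{thm_existence} applies.
\end{proof}

Next, consider the scalar case (S) with
\begin{equation}\label{scalar_setting}
\Hs=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma_D\},\qquad\langle v,z\rangle=\int_\Omega\nabla v\cdot\nabla z,\qquad A_0=\mathrm{Id}.
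\end{equation}
Either $S=\Omega$ and $\gamma$ is the embedding, or $S\subset\partial\Omega\setminus\Gamma_D$ and $\gamma$ is the trace. The second choice describes antiplane friction. In both cases (H4) holds, with $\mathcal D$ formed by the restrictions of the functions $\varphi\in C_c^\infty(\R^n\setminus\Gamma_D)$ and with $z=\varphi\,b(v)$. For $S=\Omega$ and $\Gamma_D=\partial\Omega$, Theorem~\ref{thm_existence} thus solves the inclusion
$$F\in\hat\mu(x,\partial_tu)-\Delta u+\mathcal N_{C(t)}(\partial_tu)$$
for loads $F\in W^{1,2}([0,T],H^{-1}(\Omega))$, under (H2), (H3) and (H5). The choice $\mu(x,r)=a(x)r$ gives problem~\eqref{classical} with an indefinite operator $A_1$. If the constraint is bounded, then (H3) and~\eqref{compat} hold automatically, and we obtain the following statement.

\begin{corollary}\label{cor_backward}
Let $a\in L^\infty(\Omega)$ have arbitrary sign, let $r_-<0<r_+$ be Lipschitz functions on $[0,T]$, and put $C(t)=\{z\in H_0^1(\Omega)\mid r_-(t)\le z\le r_+(t)\}$. Let $F\in W^{1,2}([0,T],L^2(\Omega))$, and let $u_0\in H_0^1(\Omega)$ satisfy $\Delta u_0\in L^2(\Omega)$. Then there is $u\in W^{1,2}([0,T],H_0^1(\Omega))$ with $u(0)=u_0$ such that, for almost every $t$, one has $\dot u(t)\in C(t)$ and
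$$\int_\Omega(a\dot u-F)(z-\dot u)+\nabla u\cdot\nabla(z-\dot u)\ge0\qquad\forall z\in C(t).$$
\end{corollary}

For $a\equiv-1$, this is the backward heat equation under a speed limit.

\section{Solution Sensitivity with respect to the Data}\label{sec_sens}

Without monotonicity, the coerciveness of $A_0$ implies neither the uniqueness of the solution nor the convexity of the solution set.

\begin{example}
Consider~\eqref{classical} with $\Hs=\R$, $A_0=1$, $A_1=-1$, $C(t)=[-1,1]$, $f=0$, $u_0=0$ and $T=1$. The functions $u(t)=0$ and $u(t)=t$ are solutions, but their mean is not.
\end{example}

So one has to look for a Lipschitz \emph{selection} of solutions. We work in the setting~\eqref{scalar_setting}, with either choice of $S$. A pair $(u_0,F)\in\Hs\times W^{1,2}([0,T],L^2(\Omega))$ is called \emph{admissible} if (H5) holds for the load defined by $\langle f(t),z\rangle=\int_\Omega F(t)z$. The range of $\gamma$ is dense, so the initial force $\xi_0$ is determined by $(u_0,F)$. Let $\psi_1\in\Hs$ be defined by $\langle\psi_1,z\rangle=\int_\Omega z$ for all $z\in\Hs$. By Stampacchia's truncation argument~\cite{KiSt}, the number $\kappa:=\|\psi_1\|_{L^\infty(\Omega)}$ is finite.

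\begin{theorem}\label{thm_selection}
In the scalar setting~\eqref{scalar_setting}, assume {\rm(H2)} and {\rm(H3)}. One can assign to every admissible pair $(u_0,F)$ a solution $u$ of~\eqref{main} so that the following holds. For any two admissible pairs $(u_0,F)$ and $(\tilde u_0,\tilde F)$,
\begin{equation}\label{pointwise}
\int_0^T(\partial_tu-\partial_t\tilde u)^+\,dt\le U\quad\text{a.e. in }\Omega,
\end{equation}
where $U\in\Hs$ is defined by
$$\langle U,z\rangle=\int_S(\xi_0-\tilde\xi_0)^+\gamma z+\int_0^T\!\!\int_\Omega(\partial_tF-\partial_t\tilde F)^+z\qquad\forall z\in\Hs.$$
In particular, $\partial_tu\le\partial_t\tilde u$ whenever $\xi_0\le\tilde\xi_0$ and $\partial_tF\le\partial_t\tilde F$. Moreover, for all admissible pairs,
\begin{equation}\label{L1}
\|\partial_tu-\partial_t\tilde u\|_{L^1((0,T)\times\Omega)}\le\kappa\Big(\|\xi_0-\tilde\xi_0\|_{L^1(S)}+\|\partial_tF-\partial_t\tilde F\|_{L^1((0,T)\times\Omega)}\Big).
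\end{equation}
The modulus $\kappa$ does not depend on $\mu$, on the constraint, or on $T$.
\end{theorem}

\begin{proof}
We use the $L^1$ argument for viscous conservation laws (see~\cite{Kruzhkov,Kuznetsov}), with $t$ in the role of the space variable. Let $v$ and $\tilde v$ be $\eps$-solutions for the two pairs, and put $D=v-\tilde v$. Take a nonnegative $\psi\in\Hs\cap L^\infty(\Omega)$, and let $\chi_\delta(s)=\min\{1,s^+/\delta\}$ with $0<\delta\le1$. Then $z=\psi\chi_\delta(D)$ belongs to $W$, and $0\le z\le\psi$. Subtracting the two equations~\eqref{reg}, we get
\begin{equation}\label{kato}
\int_0^T\langle D,z\rangle\,dt\le\langle U,\psi\rangle+\frac1\delta\int_{Q_\delta}\gamma\psi\,\big[\theta_\eps(t,x,\gamma v)-\theta_\eps(t,x,\gamma\tilde v)-\eps\,\partial_t\gamma D\big]\,\partial_t\gamma D,
\end{equation}
where $Q_\delta=\{0<\gamma D<\delta\}$. By Lemma~\ref{lem_approx}(a), the last term is at most
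$$K\eps^{-1}\|\psi\|_\infty\int_{Q_\delta}(1+|\gamma v|)\,|\partial_t\gamma D|,$$
which tends to zero with $\delta$ for fixed $\eps$. The left-hand side of~\eqref{kato} is at least
$$\int_0^T\!\!\int_\Omega\chi_\delta(D)\,\nabla D\cdot\nabla\psi,$$
and this tends to $\langle V,\psi\rangle$, where $V=\int_0^TD^+\,dt\in\Hs$. Hence $\langle V-U,\psi\rangle\le0$. Choosing $\psi=\min\{(V-U)^+,1\}$, we obtain $\|\psi\|^2\le0$. Therefore
\begin{equation}\label{eps_estimate}
\int_0^T(v-\tilde v)^+\,dt\le U\quad\text{a.e. in }\Omega.
\end{equation}
In particular, each admissible pair has exactly one $\eps$-solution.

Fix a free ultrafilter on the integers $k\ge2$. For each admissible pair, let $v$ be the weak limit in $\V$, along this ultrafilter, of the bounded sequence of its $(1/k)$-solutions. Bounded subsets of $\V$ are weakly metrizable, so $v$ is the weak limit of a subsequence. By Theorem~\ref{thm_existence}, it is the velocity of a solution $u$ of~\eqref{main}. The set of all $D\in\V$ with $\int_0^TD^+\,dt\le U$ is closed and convex, hence weakly closed. Thus~\eqref{eps_estimate} implies~\eqref{pointwise}.

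Finally, $\int_\Omega U=\langle U,\psi_1\rangle$. Integrating~\eqref{pointwise} over $\Omega$, exchanging the two pairs, and adding the results gives~\eqref{L1}.
\end{proof}

\section{Sharpness of the Compatibility Condition}\label{sec_sharp}

For a bounded velocity-weakening law, condition~\eqref{compat} restricts the initial force by the kinetic friction bound, not by the larger static one. This restriction is unavoidable, even for a block attached to a spring.

\begin{proposition}\label{prop_sharp}
Let $\Hs=\R$, let $S$ be a point of mass one, and take $\gamma=A_0=1$, $\rho=|\cdot|$, $C(t)=\R$ and $\mu(r)=1+e^{-r}$. Put $\xi_0=f(0)-u_0$.
\begin{itemize}
\item[\rm(a)] For given $T$, $u_0$ and $f(0)$, problem~\eqref{main} is solvable for all Lipschitz loads if and only if $|\xi_0|\le1$, that is, if and only if {\rm(H5)} holds.
\item[\rm(b)] Let $T=3$ and $u_0=0$. It is impossible to assign a solution $u$ to every Lipschitz load with $f(0)=0$ in such a way that $u|_{[0,t]}$ depends only on $f|_{[0,t]}$ for each $t$.
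\end{itemize}
\end{proposition}

\begin{proof}
Put $\xi=f-u$. The inclusion in~\eqref{main} says that either $\dot u=0$ and $|\xi|\le2$, or $\dot u\ne0$ and $\xi=(1+e^{-|\dot u|})\operatorname{sign}\dot u$. In particular, $|\xi|\le2$ on $[0,T]$.

(a) Here $j(r)=r+1-e^{-r}$, so (H5) means that $|\xi_0|\le1$. In this case Theorem~\ref{thm_existence} applies. Suppose that $\xi_0>1$; the case $\xi_0<-1$ is symmetric. Choose $s>0$ with $1+e^{-s}<\xi_0$, and let $\dot f=s+1/T$. As long as $\xi>1+e^{-s}$, a solution satisfies $\dot u\le s$, and hence $\dot\xi\ge1/T$. Therefore $\xi(T)\ge\xi_0+1>2$, which is impossible.

(b) Let $u$ be any solution for $f(t)=t$. If $\xi\le1$ on $[0,2]$, then $\dot u\le0$ there and $\xi(2)\ge2$, a contradiction. So $\xi(t_1)>1$ for some $t_1\le2$. By the proof of (a), applied on $[t_1,3]$, there is a Lipschitz load that agrees with $f$ on $[0,t_1]$ and has no solution agreeing with $u$ on $[0,t_1]$.
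\end{proof}

\begin{remark}
By part (b), Theorem~\ref{thm_existence} cannot be obtained from a convergent scheme that proceeds forward in time and uses only the past of the load. Some dependence on the future, such as the terminal condition in the definition of $W$, is necessary. For the same reason, we do not claim that our solutions are mechanically stable, or that they are limits of motions with a small positive mass.
\end{remark}

Our arguments leave two questions open.

\medskip
\textbf{Question 1.} \textit{Does Corollary~\ref{cor_friction} remain true, without a smallness condition, if a Kelvin--Voigt viscosity term is added to~\eqref{elastic}?}

\textbf{Question 2.} \textit{Is there an analogue of Theorem~\ref{thm_existence} in $H^1(\Omega,\R^d)$ for pointwise constraints $\dot u(t,x)\in C$ with a connected nonconvex set $C\subset\R^d$?}

\section{Conclusions}\label{sec_concl}

Under (H1)--(H5), a sweeping process with velocity constraint is solvable even though the local law acting on the velocity is neither monotone nor continuous. This gives existence for quasistatic elasticity with bilateral contact and a slip-rate dependent friction bound, without viscosity or a smallness condition. For scalar laws coupled with the Laplacian, Lipschitz dependence on the data survives along a selection of solutions. For the spring-block model of Section~\ref{sec_sharp}, the compatibility condition is necessary and sufficient for solvability under all Lipschitz loads, and no choice of solutions is nonanticipating.

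\begin{thebibliography}{99}

\bibitem{SM} A.H. Siddiqi, P. Manchanda, Variants of Moreau's sweeping process, Adv. Nonlinear Var. Inequal., 5 (2002), 1--16.

\bibitem{DL} G. Duvaut, J.-L. Lions, Inequalities in Mechanics and Physics, Springer, Berlin, 1976.

\bibitem{AHT} S. Adly, T. Haddad, L. Thibault, Convex sweeping process in the framework of measure differential inclusions and evolution variational inequalities, Math. Program., 148 (2014), 5--47.

\bibitem{AL} S. Adly, B.K. Le, On semicoercive sweeping process with velocity constraint, Optim. Lett., 12 (2018), 831--843.

\bibitem{Thieu} N.N. Thieu, Solution properties of convex sweeping processes with velocity constraints, arXiv:2109.06556, 2021.

\bibitem{AltL} H.W. Alt, S. Luckhaus, Quasilinear elliptic-parabolic differential equations, Math. Z., 183 (1983), 311--341.

\bibitem{CV} P. Colli, A. Visintin, On a class of doubly nonlinear evolution equations, Comm. Partial Differential Equations, 15 (1990), 737--756.

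\bibitem{Bounkhel} M. Bounkhel, Existence and uniqueness of some variants of nonconvex sweeping processes, J. Nonlinear Convex Anal., 8 (2007), 311--323.

\bibitem{ATY} S. Adly, N.N. Thieu, N.D. Yen, Convex and nonconvex sweeping processes with velocity constraints: well-posedness and insights, Appl. Math. Optim., 88 (2023).

\bibitem{MOS} S. Mig\'orski, A. Ochal, M. Sofonea, Nonlinear Inclusions and Hemivariational Inequalities. Models and Analysis of Contact Problems, Springer, New York, 2013.

\bibitem{VZ} E. Vilches, S. Zeng, Hidden maximal monotonicity in evolutionary variational-hemivariational inequalities, Nonlinear Anal. Model. Control, 26 (2021), 1144--1165.

\bibitem{MZ} S. Mig\'orski, S. Zeng, Rothe method and numerical analysis for history-dependent hemivariational inequalities with applications to contact mechanics, arXiv:1901.09522, 2019.

\bibitem{Ionescu} I.R. Ionescu, Viscosity solutions for dynamic problems with slip-rate dependent friction, Quart. Appl. Math., 60 (2002), 461--476.

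\bibitem{KS} K.L. Kuttler, M. Shillor, Dynamic bilateral contact with discontinuous friction coefficient, Nonlinear Anal., 45 (2001), 309--327.

\bibitem{Lions} J.-L. Lions, Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires, Dunod, Paris, 1969.

\bibitem{Tartar} L. Tartar, Compensated compactness and applications to partial differential equations, in: Nonlinear Analysis and Mechanics, Heriot-Watt Symposium, Vol.~IV, Pitman, Boston, 1979, 136--212.

\bibitem{Plotnikov} P.I. Plotnikov, Passing to the limit with respect to viscosity in an equation with variable parabolicity direction, Differential Equations, 30 (1994), 614--622.

\bibitem{Kuznetsov} I.V. Kuznetsov, Entropy solutions to a second order forward-backward parabolic differential equation, Siberian Math. J., 46 (2005), 467--488.

\bibitem{CIL} M.G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc., 27 (1992), 1--67.

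\bibitem{Chang} K.-C. Chang, Variational methods for non-differentiable functionals and their applications to partial differential equations, J. Math. Anal. Appl., 80 (1981), 102--129.

\bibitem{GD} A. Granas, J. Dugundji, Fixed Point Theory, Springer, New York, 2003.

\bibitem{Valadier} M. Valadier, Young measures, in: Methods of Nonconvex Analysis, Lecture Notes in Math. 1446, Springer, Berlin, 1990, 152--188.

\bibitem{KiSt} D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, New York, 1980.

\bibitem{Kruzhkov} S.N. Kruzhkov, First order quasilinear equations in several independent variables, Math. USSR-Sb., 10 (1970), 217--243.

\end{thebibliography}
\end{document}
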